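# Exact Constraint Qualifications for Set Invariance with Infinitely Many Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard test for forward invariance of a safe set asks that no active constraint have a negative derivative along the dynamics. Cohen, Ong, Mestres and Ames justified this test for compact families of continuously differentiable constraints and locally Lipschitz dynamics, assuming that the active constraints share an ascent direction. In the same setting, we characterize the constraint families for which the test is valid. The necessary and sufficient condition combines multipliers from at most $2^n$ states in $\mathbb R^n$. It is strictly weaker than the Abadie and Guignard constraint qualifications. We then show that, if the safe set is the closure of its interior, it suffices to check one active constraint with nonzero gradient at almost every boundary point. Consequently, the test is valid at almost every constraint level, with no qualification at all. For semialgebraic and, more generally, o-minimal data, we reduce the characterization to two gradient conditions on dense sets of smooth points. We close with an application to backup control barrier functions.

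## I. Introduction

Safety guarantees based on control barrier functions (CBFs) [2] rest on Nagumo's Theorem [3], [4]: a closed set is forward invariant for a locally Lipschitz vector field exactly when the field lies in its tangent cones. In practice, the tangent cone is replaced by the linearization of the active constraints. This replacement can fail, so it is normally accompanied by a constraint qualification.

For one constraint, the usual requirement is that zero be a regular value, unless conditions are also imposed outside the safe set [7]. For finitely many constraints, it is the existence of a common ascent direction [5, Ch. 4], that is, the Mangasarian–Fromovitz constraint qualification (MFCQ). Motivated by backup CBFs [6], Cohen, Ong, Mestres and Ames [1, Thm. 1] proved that MFCQ also suffices for a compact family of constraints.

More recently, Alaoui, Wafo Wembe and Saoud [8] used the weaker Abadie qualification, for finitely many time-varying constraints and a class of differential inclusions. Guignard's still weaker qualification suffices as well, as an immediate consequence of Bony's theorem [4]. For piecewise linear barriers, Ren et al. [9] gave an invariance test that checks the linear pieces separately. There are also complete tests for polynomial systems on semialgebraic sets [10], but these use higher Lie derivatives.

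In optimization, Guignard's qualification is the weakest one that yields multipliers for every objective [11]. Is it also the weakest one for invariance? If not, what is, and how can it be checked? We answer these questions for locally Lipschitz dynamics and the constraint families of [1]. Theorem 1 gives a necessary and sufficient qualification, which is strictly weaker than Guignard's. Theorem 2 removes every compatibility requirement between constraints when the safe set is the closure of its interior and almost every boundary point has a nonzero active gradient. Theorem 3 shows that these hypotheses hold at almost every level. Theorem 4 gives a geometric characterization for o-minimal data, including safe sets with empty interior. The gain comes from the fact that Lipschitz continuity links the inequalities imposed at different states, which pointwise qualifications do not exploit.

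## II. Background and Problem Formulation

We study a closed-loop system
$$\dot x=F(x),\tag{1}$$
where $F:\mathbb R^n\to\mathbb R^n$ is locally Lipschitz. Let $\mathcal T\subset\mathbb R^p$ be nonempty and compact. Throughout, $h:\mathcal T\times\mathbb R^n\to\mathbb R$ and its gradient $\nabla h$ with respect to $x$ are jointly continuous. The safe set is
$$S=\{x\mid h(\tau,x)\ge0\ \ \forall\tau\in\mathcal T\}=\{x\mid H(x)\ge0\},\qquad H(x):=\min_{\tau\in\mathcal T}h(\tau,x).$$
The function $H$ is locally Lipschitz. We write $\partial S$ for the topological boundary, $\mathcal H^k$ for $k$-dimensional Hausdorff measure, and $A^+=\{\zeta\mid\zeta\cdot v\ge0\ \forall v\in A\}$.

For $x\in S$, let $\mathrm{Act}(x)=\{\tau\mid h(\tau,x)=0\}$. We use three cones:

- $K(x)$ consists of the finite nonnegative combinations of $\nabla h(\tau,x)$, $\tau\in\mathrm{Act}(x)$, including $0$.
- $L(x)=K(x)^+$ is the linearized cone.
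- $T_S(x)$ is the tangent cone, consisting of the limits of $(x_k-x)/t_k$ with $x_k\in S$ and $t_k\downarrow0$.

Always $T_S(x)\subseteq L(x)$. The boundary test of [1] is
$$\nabla h(\tau,x)\cdot F(x)\ge0\qquad\forall x\in S,\ \forall\tau\in\mathrm{Act}(x),\tag{2}$$
or equivalently $F(x)\in L(x)$ on $S$.

The theorems of Nagumo and Bony [3], [4] show that, for closed $S$ and locally Lipschitz $F$,
$$S\text{ is forward invariant}\iff F(x)\in T_S(x)\ \ \forall x\in S\iff \zeta\cdot F(x)\ge0\ \ \forall x\in S,\ \zeta\in T_S(x)^+.\tag{3}$$
Hence (2) is always necessary for invariance. Our concern is its sufficiency.

**Definition 1.** The family $h$ is *exact* if, for every locally Lipschitz $F$, the set $S$ is forward invariant for (1) if and only if (2) holds.

In this language, [1, Thm. 1] says that $h$ is exact under MFCQ: at each $x\in S$, some $v$ satisfies $\nabla h(\tau,x)\cdot v>0$ for all $\tau\in\mathrm{Act}(x)$. MFCQ implies Abadie's condition $T_S(x)=L(x)$, which implies Guignard's condition $T_S(x)^+=\operatorname{cl}K(x)$. By (3), each gives exactness when it holds throughout $S$. Our goals are:

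1. a necessary and sufficient condition for exactness;
2. sufficient conditions that allow degenerate points and hold at almost every level;
3. a geometric characterization for semialgebraic and analytic constraints.

**Remark 1 (Localization).** All boundary conditions below survive multiplication of $F$ by a nonnegative smooth cutoff. A compact solution arc is unchanged if the cutoff equals one near it. To prove invariance, we may therefore assume that $F$ has compact support. Its flow $\varphi_t(x)$ is then defined for all $t\in\mathbb R$ and is locally Lipschitz in $(t,x)$, and each $\varphi_t$ is a homeomorphism.

## III. Invariance Under the Weakest Qualification

We enlarge $K(x)$ by allowing multipliers at other states. Sequential optimality conditions [12] also use gradients at nearby points. Here several points are used at once, and moving a multiplier between them has a cost.

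Let $N=2^n$. For $y=(y_1,\dots,y_N)\in S^N$ and $a\in(\mathbb R^n)^N$, define the Kantorovich–Rubinstein seminorm
$$\|a\|_y:=\max_{v\in P_y}\sum_{i=1}^Na_i\cdot v_i,\qquad P_y:=\{v\mid\|v_i\|\le1,\ \|v_i-v_j\|\le\|y_i-y_j\|\ \ \forall i,j\}.$$

**Definition 2.** For $x\in S$, the cone $\widehat K(x)$ consists of all $\zeta\in\mathbb R^n$ such that
$$\inf\big\{\|(w_1-\zeta,w_2,\dots,w_N)\|_y\ \big|\ y\in S^N,\ y_1=x,\ w_i\in K(y_i)\big\}=0.\tag{4}$$

Taking $w_2=\dots=w_N=0$ shows that $\operatorname{cl}K(x)\subseteq\widehat K(x)$.

The number $2^n$ comes from the finiteness principle of Fefferman and Shvartsman [13, Thm. 1.1]. It states the following. Let $G$ assign a nonempty compact convex subset of $\mathbb R^n$ to each point of a metric space. If the restriction of $G$ to every set of at most $2^n$ points has a 1-Lipschitz selection, then $G$ has a Lipschitz selection.

**Lemma 1 (Inequalities implied by the test).** *A vector $\zeta$ belongs to $\widehat K(x)$ if and only if $\zeta\cdot F(x)\ge0$ for every locally Lipschitz $F$ satisfying (2).*

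*Proof.* Let $\zeta\in\widehat K(x)$ and let $F$ satisfy (2). After a cutoff equal to one at $x$ and a positive rescaling, $F$ is 1-Lipschitz and bounded by one. For $y$ and $w$ as in (4), we then have $(F(y_i))_i\in P_y$ and $w_i\cdot F(y_i)\ge0$. Therefore
$$-\zeta\cdot F(x)\le\|(w_1-\zeta,w_2,\dots,w_N)\|_y.$$
Taking the infimum gives $\zeta\cdot F(x)\ge0$.

Conversely, suppose the infimum in (4) is $\varepsilon>0$. Fix $y\in S^N$ with $y_1=x$. The set $P_y$ is compact and convex, and the cones $K(y_i)$ are convex. The minimax theorem gives
$$\varepsilon\le\inf_w\max_{v\in P_y}\Big(\sum_iw_i\cdot v_i-\zeta\cdot v_1\Big)=\max\{-\zeta\cdot v_1\mid v\in P_y,\ v_i\in L(y_i)\ \forall i\}.\tag{5}$$
Here we used that $\inf_{w_i\in K(y_i)}w_i\cdot v_i$ is $0$ if $v_i\in L(y_i)$ and $-\infty$ otherwise.

Define compact convex sets by
$$G(x)=\{v\in L(x)\mid\|v\|\le1,\ \zeta\cdot v\le-\varepsilon\},\qquad G(x')=\{v\in L(x')\mid\|v\|\le1\}\quad(x'\in S\setminus\{x\}).$$
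Consider a subset of $S$ with at most $N$ points. If it omits $x$, zero is a selection of $G$ on it. If it contains $x$, list its points with repetitions as $y_1=x,y_2,\dots,y_N$. Then (5) provides a 1-Lipschitz selection. In particular, $G(x)\ne\emptyset$.

The finiteness principle now gives a Lipschitz selection of $G$ on $S$. Extend it componentwise to a Lipschitz field $F$ on $\mathbb R^n$. This field satisfies (2) and $\zeta\cdot F(x)\le-\varepsilon$. ∎

**Theorem 1 (Weakest constraint qualification).** *The family $h$ is exact if and only if*
$$T_S(x)^+\subseteq\widehat K(x)\qquad\forall x\in S.\tag{6}$$

*Proof.* **Sufficiency.** If (6) holds and $F$ satisfies (2), then Lemma 1 gives the last condition in (3). Hence $S$ is forward invariant.

**Necessity.** Let $h$ be exact and $\zeta\in T_S(x)^+$. By (3), every locally Lipschitz $F$ satisfying (2) has $\zeta\cdot F(x)\ge0$. Lemma 1 gives $\zeta\in\widehat K(x)$. ∎

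Unlike Definition 1, condition (6) does not quantify over functions.

**Corollary 1 (Decidability).** *Exactness is decidable when $\mathcal T$ and $h$ are semialgebraic and given by formulas with rational coefficients.*

*Proof.* By Carathéodory's theorem, each element of $K(y_i)$ is a nonnegative combination of at most $n$ active gradients. Thus (6) is an effectively constructible first-order sentence over the reals, and the Tarski–Seidenberg decision procedure applies. ∎

**Example 1 (Beyond Guignard's condition).** Consider the Kuhn–Tucker cusp, given by $h_1=x_2$ and $h_2=x_1^3-x_2$. MFCQ holds away from the origin. At the origin, $T_S(0)^+=\{\zeta\mid\zeta_1\ge0\}$ and $K(0)=\mathbb Re_2$, so Guignard's condition fails.

Given $\zeta$ with $\zeta_1\ge0$ and $s>0$, take $y_1=y_4=0$, $y_2=(s,0)$, $y_3=(s,s^3)$, and
$$w_1=\zeta_2e_2,\qquad w_2=\frac{\zeta_1}{3s^2}e_2,\qquad w_3=\frac{\zeta_1}{3s^2}(3s^2,-1),\qquad w_4=0.$$
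The seminorm in (4) is at most $\zeta_1(\|y_3\|+s/3)$, which tends to zero with $s$. Hence $h$ is exact.

Lipschitz continuity is essential here. The field $(-1,-3\max\{x_2,0\}^{2/3})$ is continuous, has unique forward solutions, and satisfies (2). Its solution from the origin leaves $S$.

## IV. Invariance Under Almost-Everywhere Conditions

We next give a criterion that requires no multipliers. The approach is to show that almost every solution avoids the troublesome boundary points, and then to use continuous dependence on initial conditions.

Write $\mathrm{Orb}(A)=\bigcup_{t\in\mathbb R}\varphi_t(A)$. We use Rademacher's theorem, the Lebesgue density theorem, and the area and coarea formulas [15]. Part (a) of the next lemma is standard, and appears for $d=n$ in [14].

**Lemma 2 (Negligible orbits).** *Let $F$ be Lipschitz with compact support, and let $1\le d\le n$.*

*(a) If $\mathcal H^{d-1}(A)=0$, then $\mathcal H^d(\mathrm{Orb}(A))=0$.*

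*(b) Let $O\subseteq\mathbb R^{d-1}$ be open and $\gamma:O\to\mathbb R^n$ locally Lipschitz. Let $O'$ be the set of $s\in O$ at which $\gamma$ is differentiable and $F(\gamma(s))\in\operatorname{range}D\gamma(s)$. Then $\mathcal H^d(\mathrm{Orb}(\gamma(O')))=0$.*

*Proof.* For $d=1$, the set in (a) is empty and $\gamma(O')$ is at most one equilibrium. Let $d\ge2$.

(a) Cover $A$ by sets of diameter at most $r_i\in(0,1]$, with $\sum r_i^{d-1}$ arbitrarily small. The product of the $i$th set with a unit interval is covered by at most $2/r_i$ sets of diameter at most $2r_i$. Hence $\mathcal H^d(\mathbb R\times A)=0$. The locally Lipschitz map $\varphi$ preserves null sets.

(b) The map $\Phi(t,s)=\varphi_t(\gamma(s))$ is locally Lipschitz on $\mathbb R\times O$. For $s\in O'$, write $F(\gamma(s))=D\gamma(s)a$. Then $\varphi_{-r}(\gamma(s+ra))=\gamma(s)+o(r)$. Since $\varphi_t$ is Lipschitz,
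$$\Phi(t-r,s+ra)=\Phi(t,s)+o(r).$$
So at each point of $\mathbb R\times O'$, either $\Phi$ is not differentiable or its differential annihilates $(-1,a)$. By Rademacher's theorem and the area formula, such points have $\mathcal H^d$-null image. ∎

Define the degenerate part of the boundary by
$$Z:=\{x\in\partial S\mid\nabla h(\tau,x)=0\ \ \forall\tau\in\mathrm{Act}(x)\}.$$

**Theorem 2 (One constraint at almost every point).** *Let $F$ be locally Lipschitz. Suppose that*
$$\text{for }\mathcal H^{n-1}\text{-a.e. }x\in\partial S,\text{ some }\tau\in\mathrm{Act}(x)\text{ has }\nabla h(\tau,x)\ne0\text{ and }\nabla h(\tau,x)\cdot F(x)\ge0.\tag{7}$$
*Then $\operatorname{int}S$ and $\operatorname{cl}\operatorname{int}S$ are forward invariant.*

*In particular, if $S=\operatorname{cl}\operatorname{int}S$ and $\mathcal H^{n-1}(Z)=0$, then $h$ is exact, and forward invariance of $S$ is equivalent to each of (2) and (7).*

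*Proof.* Assume that $F$ has compact support. Let $G\subseteq\partial S$ be the set of points admitting an index as in (7). For each $x\in G$, fix such an index $\tau_x$ and put $w(x)=\nabla h(\tau_x,x)/\|\nabla h(\tau_x,x)\|$.

We first cover $G$ by Lipschitz graphs, following a classical argument [16, Ch. IX]. For $x\in G$, differentiability gives an integer $m$ such that
$$w(x)\cdot(y-x)\ge-\tfrac14\|y-x\|\qquad\text{for all }y\in S\text{ with }\|y-x\|<1/m.$$
Split $G$ into countably many sets $G_k$. On each, require that $m$ be fixed, that the diameter be less than $1/m$, and that $w$ lie within $1/4$ of a fixed unit vector $\nu_k$. Applying the inequality at both $x,y\in G_k$ gives $|\nu_k\cdot(y-x)|\le\frac12\|y-x\|$. Thus $G_k$ lies in the graph of a Lipschitz function on $\nu_k^\perp$. Let $\gamma_k:\mathbb R^{n-1}\to\mathbb R^n$ be the graph parametrization.

Almost every point $s$ of the closed set $\gamma_k^{-1}(S)$ is a density point of that set at which $\gamma_k$ is differentiable. Take such an $s$ with $x=\gamma_k(s)\in G$. The function $h(\tau_x,\gamma_k(\cdot))$ vanishes at $s$ and is nonnegative on a set of density one at $s$. Its derivative at $s$ is therefore zero. Since $D\gamma_k(s)$ has rank $n-1$, this gives
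$$\operatorname{range}D\gamma_k(s)=w(x)^\perp.$$
The remaining points of $\gamma_k^{-1}(S)$ have $\mathcal H^{n-1}$-null image. The two parts of Lemma 2 now show that the orbit of
$$A:=(\partial S\setminus G)\cup\{x\in G\mid w(x)\cdot F(x)=0\}$$
has Lebesgue measure zero.

Let $x_0\in\operatorname{int}S\setminus\mathrm{Orb}(A)$. Suppose its solution first meets $\partial S$ at a time $t>0$, at the point $x$. Then $x\in G$ and $w(x)\cdot F(x)>0$. Hence $h(\tau_x,\varphi_{t-r}(x_0))<0$ for small $r>0$. This is impossible, because the solution lies in $S$ before time $t$. So the solution stays in $\operatorname{int}S$.

Such points $x_0$ are dense in $\operatorname{int}S$. By continuity of $\varphi_t$, the set $\operatorname{cl}\operatorname{int}S$ is forward invariant. For $t\ge0$, the set $\varphi_t(\operatorname{int}S)$ is then an open subset of $S$, so $\operatorname{int}S$ is forward invariant too.

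Finally, invariance of $S$ implies (2), and (2) implies (7) when $\mathcal H^{n-1}(Z)=0$. ∎

Under MFCQ, $Z$ is empty, and a short step along the common ascent direction makes $H$ positive. Theorem 2 therefore contains [1, Thm. 1]. Its hypotheses are also generic, by the weak form of Sard's theorem that the coarea formula provides.

**Theorem 3 (Almost every level is exact).** *For every $h$ as in Section II, there is a Lebesgue null set $\mathcal E\subset\mathbb R$ such that $h-c$ is exact for all $c\notin\mathcal E$. The set $\mathcal E$ does not depend on the dynamics.*

*Proof.* Let $S_c=\{H\ge c\}$. If $x\in S_c\setminus\operatorname{cl}\operatorname{int}S_c$, then $H\le c$ near $x$ and $H(x)=c$. Thus $c$ is the maximum of $H$ on some ball with rational center and radius. Only countably many $c$ have this property.

Let $C$ be the set of $x$ at which some minimizer $\tau$ of $h(\cdot,x)$ has $\nabla h(\tau,x)=0$. It is closed, because $\mathcal T$ is compact. For such $x$ and $\tau$, the function $h(\tau,\cdot)-H$ has a minimum at $x$. So $\nabla H(x)=0$ at every $x\in C$ where $H$ is differentiable. The coarea formula gives
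$$\int_{\mathbb R}\mathcal H^{n-1}(C\cap\{H=c\})\,dc=\int_C\|\nabla H\|\,dx=0.$$
The degenerate part of $\partial S_c$ lies in $C\cap\{H=c\}$. Hence Theorem 2 applies for almost every $c$. ∎

**Example 2 (Guignard's condition can fail on an interval of levels).** Whitney [17] constructed $\eta\in C^1(\mathbb R^2)$ and a compact set $C$ of critical points such that $\eta(C)$ is a nontrivial interval. Choose a concave increasing modulus of continuity $\omega$ with
$$|\eta(q')-\eta(q)|\le r\omega(r)\qquad\text{for }q\in C,\ \|q'-q\|\le r\le1.$$
Put $\psi(z)=\int_0^z\sqrt{\omega(|u|)}\,du$ and $h(q,z)=\eta(q)+\psi(z)$. For $0<\varepsilon<1$, concavity gives
$$\psi(\varepsilon r)\ge(\varepsilon/2)^{3/2}\,r\sqrt{\omega(r)},$$
which exceeds $r\omega(r)$ for small $r$. So for $q\in C$ and $c=\eta(q)$, no tangent vector to $S_c$ at $(q,0)$ has a negative last component. Thus $e_3\in T_{S_c}(q,0)^+$, whereas $\nabla h(q,0)=0$. Guignard's condition fails at every level in $\eta(C)$, so Theorem 3 cannot be deduced from it.

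## V. Invariance Under Tame Constraints

Call $h$ *tame* if there is an o-minimal structure on the real field in which its restriction to $\mathcal T\times B$ is definable for every ball $B$. This includes semialgebraic data. It also includes compact semialgebraic $\mathcal T$ with $h$ real analytic near $\mathcal T\times\mathbb R^n$. We use the following standard facts [18, Sec. 4].

- There is a finite $C^2$ cell decomposition compatible with any finitely many definable sets, on whose cells given definable maps are $C^2$. After permuting coordinates, a $k$-dimensional cell is the graph of a definable $C^2$ map on an open subset of $\mathbb R^k$.
- A definable set has a finite stratification into $C^2$ cells. The relative closure of each stratum consists of that stratum and strata of smaller dimension.
- A nonempty definable set $A$ satisfies $\dim(\operatorname{cl}A\setminus A)<\dim A$. A definable family of $j$-dimensional fibers over a $k$-dimensional base has dimension $j+k$.
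- A definable family of nonempty sets has a definable selection.

Only two kinds of points turn out to matter.

**Definition 3.** A point $x\in S$ is a *face point* of dimension $d\in\{0,\dots,n\}$ if a local $C^2$ change of coordinates takes $(S,x)$ to $(\mathbb R^d\times\{0\},0)$. It is a *rim point* of dimension $d\in\{1,\dots,n\}$ if such a change takes $(S,x)$ to $(\mathbb R^{d-1}\times[0,\infty)\times\{0\},0)$. In both cases, put $V(x)=\operatorname{span}T_S(x)$.

At a face point, $T_S(x)=V(x)$. At a rim point, $T_S(x)$ is a closed half-space of $V(x)$.

We first describe how a definable set attaches to a stratum of one lower dimension. The lemma is a variant of Pawłucki's generic boundary regularity for subanalytic sets [19]. We give a proof because we also need second derivatives.

**Lemma 3 (Sheets).** *Let $W\subseteq\mathbb R^k$ be open and definable. Let $M\subseteq W\times(\mathbb R^l\setminus\{0\})$ be definable with $\dim M\le k+1$. There is a definable $E\subset W$ with $\dim E<k$ (empty if $k=0$) having the following property. For each $s_0\in W\setminus E$, there are an open box $W_0\ni s_0$ and $\rho>0$ such that $M\cap\{s\in W_0,\ \|z\|<\rho\}$ is a finite disjoint union of sheets*
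$$\Gamma_j=\{(s,z_j(s,r))\mid s\in W_0,\ 0<r<\rho\},\qquad\|z_j(s,r)\|=r.$$
*Each $z_j$ is $C^2$, and its partial derivatives of order at most two extend continuously to $r=0$. The extensions are finite, except that components of $\partial_r^2z_j$ may take the values $\pm\infty$.*

*Proof.* Take a $C^2$ cell decomposition in the variables $(s,r,z)$ compatible with $\{s\in W\}$, with $\{r=0\}$, and with $\widetilde M=\{(s,\|z\|,z)\mid(s,z)\in M\}$. Put the cells of $W$ of dimension less than $k$ into $E$. Over each open cell $C\subseteq W$, the cell immediately above $r=0$ has the form
$$D=\{(s,r)\mid s\in C,\ 0<r<\beta(s)\},$$
where $\beta$ is continuous and positive, or $\beta\equiv\infty$. Since $\dim\widetilde M\le\dim D$, the cells of $\widetilde M$ over $D$ are graphs of $C^2$ maps $z_j$. These give the sheets.

Let $u:D\to\mathbb R$ be continuous and definable, and put $\tilde u=u/\sqrt{1+u^2}$. The cluster values of $\tilde u$ at $(s,0)$ form a nonempty compact interval. Indeed, they are the nested intersection of the closures of the images of small boxes in $D$. The triples $(s,0,\text{cluster value})$ lie in the frontier of the graph of $\tilde u$, which has dimension at most $k$. So the interval is a single point outside a definable set of $s$ of dimension less than $k$. Add the closure of that set in $C$ to $E$. On the remaining open set, $u$ extends continuously to $r=0$ with values in $[-\infty,\infty]$. Do this for every component of every partial derivative of each $z_j$ of order at most two.

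It remains to prove finiteness. Since $\|z_j\|=r$, we have $z_j(s,0)=0$. The mean value theorem then shows that $\partial_rz_j(s,0)=\lim_{r\to0}z_j(s,r)/r$ is finite.

Next suppose that $u$ has a finite continuous extension. The continuous extension of $\partial_{s_i}u$ cannot equal $+\infty$, or $-\infty$, on a box of values of $s$. Otherwise $u(s+\delta e_i,r)-u(s,r)$ would be unbounded as $r\to0$, for suitable $s$ and $\delta$. So the set where this extension is infinite has dimension less than $k$, and we add its closure in $C$ to $E$. Apply this successively to the components of $z_j$, of $\partial_sz_j$, and of $\partial_rz_j$. ∎

**Proposition 1 (Faces and rims determine invariance).** *Let $h$ be tame and $F$ locally Lipschitz. If $F(x)\in T_S(x)$ at every face point and every rim point, then $S$ is forward invariant.*

*Proof.* Assume that $F$ has compact support in an open ball $\Omega$. Then $\Omega$ is invariant, and points outside it are equilibria. Stratify $X=S\cap\Omega$. Let $X_d$ be the union of the closures in $X$ of the strata of dimension at least $d$. Thus $X_{n+1}=\emptyset$ and $X_0=X$. We prove by downward induction that every $X_d$ is forward invariant.

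**Step 1: The exceptional set.** Suppose $X_{d+1}$ is forward invariant. Let $M$ be the union of the $d$-dimensional strata not contained in $X_{d+1}$. Each of these strata is open in $X$, so its points are face points. Hence $F$ is tangent to $M$. By uniqueness, solutions through $M$ remain in $M$ for a short time in both directions.

We have a disjoint decomposition $X_d=X_{d+1}\cup M\cup Y$, where $Y\subset\operatorname{cl}M$ is a union of strata of dimension less than $d$. If $d=0$, then $Y$ is empty and $M$ consists of equilibria, so we are done. Let $d\ge1$.

Let $\Sigma\subseteq Y$ be a stratum of dimension $d-1$. Near each of its points, $S$ coincides with $\Sigma\cup M$. Write $\Sigma$ as a graph $y=\sigma(s)$, $s\in W$, and use the $C^2$ coordinates $(s,z)=(s,y-\sigma(s))$. Lemma 3, applied to the part of $M$ over $W$, gives an exceptional set $E_\Sigma\subset\Sigma$ of dimension less than $d-1$.

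Let $A$ be the union of:

- the strata of $Y$ of dimension less than $d-1$;
- the sets $E_\Sigma$;
- the points of each $\Sigma$ at which $F$ is tangent to $\Sigma$.

By Lemma 2, $\mathcal H^d(\mathrm{Orb}(A))=0$. We claim that
$$p\in Y\setminus A\quad\Longrightarrow\quad\varphi_t(p)\in M\ \text{ for all small }t>0.\tag{8}$$

**Step 2: Motion along a sheet.** Let $p=(s_0,0)\in\Sigma\setminus A$. In a small neighborhood $Q=\{s\in W_0,\ \|z\|<\rho\}$, the set $S$ consists of $\{z=0\}$ and at least one sheet $\Gamma_j$. In these coordinates $F=(F^s,F^z)$ is locally Lipschitz, and $F^z(p)\ne0$.

Since $z_j(s,0)=0$ and the mixed derivatives are locally bounded, $\partial_sz_j=O(r)$ near $(s_0,0)$. Moreover, as $(s,r)\to(s_0,0)$, both $z_j/r$ and $\partial_rz_j$ tend to the same unit vector $\xi_j$.

Each sheet is closed in $Q\setminus\{z=0\}$. As there are finitely many disjoint sheets, each is open in $M$, and so is locally invariant. Along solutions, $r=\|z\|$ has derivative $b=(z/\|z\|)\cdot F^z$. Differentiating $z=z_j(s,r)$ along a solution gives
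$$F^z=(\partial_sz_j)F^s+b\,\partial_rz_j\qquad\text{on }\Gamma_j.$$
Approaching $p$ within $\Gamma_j$, we obtain $b\to b_j:=\xi_j\cdot F^z(p)$ and
$$F^z(p)=b_j\xi_j.\tag{9}$$
In particular $b_j\ne0$. Let $\epsilon_j$ be its sign.

Choose a compact neighborhood $U\subset Q$ of $p$ such that $\epsilon_jb\ge|b_j|/2$ on $U\cap\Gamma_j$. Choose $\delta>0$ such that solutions starting near $p$ stay in $U$ for $|t|\le\delta$. For $q\in\Gamma_j$ near $p$, the value of $r$ increases along $t\mapsto\varphi_{\epsilon_jt}(q)$ while this curve lies in $\Gamma_j$. The curve could leave the sheet only at $r=0$. It therefore stays in $\Gamma_j$ for $0\le t\le\delta$, with $r\ge|b_j|t/2$. Letting $q\to p$ gives
$$\varphi_{\epsilon_jt}(p)\in\Gamma_j\qquad\text{for }0<t\le\delta.\tag{10}$$
This proves (8) if some $b_j$ is positive.

**Step 3: Some $b_j$ is positive.** Suppose that all $b_j$ are negative. By (10), every sheet contains $\varphi_{-t}(p)$ for small $t>0$. The sheets are disjoint, so there is only one, $\Gamma_1$.

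Write $\varphi_{-t}(p)=(s(t),z(t))$ and $r(t)=\|z(t)\|$. Lipschitz continuity of $F$ and (9) give
$$s(t)=s_0+O(t),\qquad z(t)=|b_1|t\,\xi_1+O(t^2),\qquad r(t)=|b_1|t+O(t^2).$$
Using $z(t)=z_1(s(t),r(t))$ and $\partial_sz_1=O(r)$, we find
$$z_1(s_0,r(t))=z(t)+O(t\,r(t))=r(t)\xi_1+O(r(t)^2).$$
By Taylor's theorem, each component of $\partial_r^2z_1(s_0,\cdot)$ is bounded along some sequence $r\to0$. Its continuous extension is thus finite at $(s_0,0)$, and hence nearby.

So $z_1$ is $C^2$ up to $r=0$ near $s_0$. It extends to a $C^2$ map for small $r<0$ by the reflection
$$z_1(s,r)=6z_1(s,-r)-8z_1(s,-2r)+3z_1(s,-3r).$$
The map $(s,r)\mapsto(s,z_1(s,r))$ is an immersion at $(s_0,0)$, and near $p$ the set $S$ is the image of $\{r\ge0\}$. Therefore $p$ is a rim point, with $T_S(p)=\mathbb R^{d-1}\times\mathbb R_{\ge0}\xi_1$. But (9) and $b_1<0$ give $F(p)\notin T_S(p)$, a contradiction. This proves (8).

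**Step 4: Completing the induction.** Let $x_0\in M\setminus\mathrm{Orb}(A)$. Whenever its solution lies in $X_d$, it lies in $X_{d+1}$, $M$ or $Y\setminus A$. In each case it remains in $X_d$ for a further positive time. Since $X_d$ is closed in $\Omega$, the solution stays in $X_d$ for all $t\ge0$.

Such points $x_0$ are dense in the $d$-dimensional manifold $M$. By continuity, all solutions from $X\cap\operatorname{cl}M$ stay in $X_d$. Together with the invariance of $X_{d+1}$, this shows that $X_d$ is forward invariant. ∎

**Theorem 4 (Exactness for tame constraints).** *A tame family $h$ is exact if and only if both of the following hold.*

*(i) The face points at which $L(x)=V(x)$ are dense in the set of face points.*

*(ii) The rim points at which some active gradient is not orthogonal to $V(x)$ are dense in the set of rim points.*

*Proof.* **Sufficiency.** Let $F$ satisfy (2). By (i) and continuity, $F(x)\in V(x)$ at every face point. Passing to the limit in a rim chart gives the same inclusion at every rim point.

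At a rim point as in (ii), $L(x)\cap V(x)$ is a convex cone that contains the half-space $T_S(x)$ but is not all of $V(x)$. It therefore equals $T_S(x)$, and so $F(x)\in T_S(x)$. Density and continuity extend this to all rim points. Proposition 1 gives invariance.

**Necessity.** Suppose (i) fails. Then there is an open ball $B$ such that $S\cap B$ is a nonempty $d$-dimensional $C^2$ manifold on which $L(x)\ne T_S(x)$. Choose a definable selection $v(x)\in L(x)\setminus T_S(x)$. It is $C^2$ on some $d$-dimensional cell $C$, which is open in $S$. Using the graph representation of $C$, extend $v$ to a $C^2$ field near a point of $C$. Multiply by a nonnegative bump function that is positive at this point and whose support meets $S$ only in $C$. The resulting field satisfies (2) but violates the tangency condition in (3).

Suppose (ii) fails. Then, in some rim chart, $V(x)\subseteq L(x)$ at every rim point. The same inclusion holds at the face points of the chart, since there $V(x)=T_S(x)$. Pull back the constant field $-e_d$ through the chart. Multiply it by a nonnegative bump function supported in the chart and positive at its center. This $C^1$ field satisfies (2), and its solution from the center leaves $S$. ∎

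No qualification is needed at corners, cusps, branch points or any other singular points of $S$. In two common cases the criterion is especially simple.

**Corollary 2.** *Let $h$ be tame. Suppose that $S=\operatorname{cl}\operatorname{int}S$, or that there is only one constraint. Then $h$ is exact if and only if $\partial S\setminus Z$ is dense in $\partial S$.*

*Proof.* Suppose density holds. With one constraint, each point of $\partial S\setminus Z$ is a limit of interior points, so $S=\operatorname{cl}\operatorname{int}S$ in either case. All face and rim points then have dimension $n$. Face points are interior points, where (i) is automatic. Rim points form an open subset of $\partial S$, so (ii) follows from density.

If density fails, some ball centered at a boundary point meets $\partial S$ only in $Z$. Then $L(x)=\mathbb R^n$ at every point of $S$ in this ball. A smooth field supported in the ball can carry its center out of $S$ while satisfying (2). ∎

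The next two examples concern the hypotheses.

**Example 3 (Rims must be $C^2$).** For rational $a>1$, consider the constraints $\pm(x_2-|x_1|^a)\ge0$ and $x_1^3\ge0$. The safe set is a curve ending at the origin, and (i) holds. For every $a$, we have $T_S(0)=\mathbb R_{\ge0}e_1$ and $K(0)=\mathbb Re_2$. The origin is a rim point exactly when $a\ge2$. By Theorem 4, the family is exact if and only if $a<2$. Thus $C^2$ cannot be replaced by $C^1$ in Definition 3.

**Example 4 (Smoothness cannot replace tameness).** Let $C\subset[0,1]$ be a Cantor set of positive measure, and let $g(s)$ be the measure of $C\cap(-\infty,s]$. Choose a smooth $a\ge0$ with zero set $C$. All derivatives of $a$ vanish on $C$, and $g$ is locally constant off $C$. Hence $ag$ is smooth, with $(ag)^{(k)}=a^{(k)}g$.

Let $h_+,h_-\ge0$ be smooth functions that are positive exactly above and exactly below the graph of $g$, respectively. Put
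$$h=h_+-h_-+a(x_1)\,(x_2-g(x_1)).$$
Then $h$ is $C^\infty$, the set $S$ is the epigraph of $g$, and $\nabla h=(0,a(x_1))$ on $\partial S$. So $S=\operatorname{cl}\operatorname{int}S$, the set $Z$ is nowhere dense in $\partial S$, and (i) and (ii) hold. Yet $F=e_1$ satisfies (2) and has solutions that leave $S$. Theorem 4 therefore needs tameness, and in Theorem 2 it is not enough for $Z$ to be nowhere dense.

## VI. Application to Backup CBFs

Let $\varphi^{\rm b}_\tau$ be the flow of a forward complete $C^1$ backup vector field. Let $h_{\rm c}$ and $h_{\rm b}$ be $C^1$ functions describing the state constraint and the backup set. Following [1], take a horizon $T>0$, set $\mathcal T=[0,T]\cup\{T+1\}$, and define
$$h(\tau,x)=h_{\rm c}(\varphi^{\rm b}_\tau(x))\quad(0\le\tau\le T),\qquad h(T+1,x)=h_{\rm b}(\varphi^{\rm b}_T(x)).$$
Then $S$ is the implicit safe set of [6]. MFCQ for this family couples gradients at different times along the backup trajectory. The next result needs no such coupling.

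**Corollary 3 (Backup safe sets).** *Suppose zero is a regular value of both $h_{\rm c}$ and $h_{\rm b}$. If the closed-loop field $F$ is locally Lipschitz and satisfies (2), or only (7), then $\{H>0\}$ and its closure are forward invariant. If this closure equals $S$, then $h$ is exact.*

*Proof.* The matrix $D\varphi^{\rm b}_\tau(x)$ is invertible, so every active gradient is nonzero. Hence $Z=\emptyset$. A constraint that is active at an interior point would have a local minimum there, and thus a zero gradient. So $\operatorname{int}S=\{H>0\}$, and Theorem 2 applies. ∎

If the backup vector field, $h_{\rm c}$ and $h_{\rm b}$ are real analytic, then $h$ is tame. In that case Theorem 4 characterizes exactness even when $S$ has lower-dimensional parts.

The hypotheses of Corollary 3 do not imply Guignard's condition. In $\mathbb R^3$, take the backup dynamics $\dot x=e_3$, the horizon $T=3$, the function $h_{\rm b}=x_3-2$, and
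$$h_{\rm c}(x)=a(x_3)\,x_2+b(x_3)\,(x_1^3-x_2)+x_3^2(x_3-1)^2.$$
Here $a,b\ge0$ are smooth, are supported in $(-\frac13,\frac13)$ and $(\frac23,\frac43)$ respectively, and satisfy $a(0)=b(1)=1$. At a zero of $h_{\rm c}$, exactly one of $a$ and $b$ is positive, so $\partial h_{\rm c}/\partial x_2\ne0$.

In the slab $-1<x_3<0$, the implicit safe set is $\{0\le x_2\le x_1^3\}$. Along its edge the active gradients are $\pm e_2$, so the Mangasarian–Fromovitz, Abadie and Guignard conditions all fail. The edge lies in the closure of $\{H>0\}$, so Corollary 3 still certifies safety from these states.

## VII. Conclusion

For compact families of continuously differentiable constraints and locally Lipschitz dynamics, we characterized when the active-constraint test is equivalent to forward invariance. The equivalence holds at almost every constraint level. For tame data, it depends only on dense sets of face and rim points. Example 1 shows that it can fail for merely continuous closed loops, even when their forward solutions are unique. We have not determined whether fewer than $2^n$ states suffice in Theorem 1.

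## References

[1] M. H. Cohen, P. Ong, P. Mestres, and A. D. Ames, "Safety filtering with an infinite number of constraints," arXiv:2604.15477, 2026.

[2] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[3] M. Nagumo, "Über die Lage der Integralkurven gewöhnlicher Differentialgleichungen," *Proc. Phys.-Math. Soc. Japan*, vol. 24, 1942.

[4] J.-M. Bony, "Principe du maximum, inégalité de Harnack et unicité du problème de Cauchy pour les opérateurs elliptiques dégénérés," *Ann. Inst. Fourier*, vol. 19, 1969.

[5] F. Blanchini and S. Miani, *Set-Theoretic Methods in Control*. Birkhäuser, 2008.

[6] T. Gurriet, M. Mote, A. Singletary, P. Nilsson, E. Feron, and A. D. Ames, "A scalable safety critical control framework for nonlinear systems," *IEEE Access*, vol. 8, 2020.

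[7] R. Konda, A. D. Ames, and S. Coogan, "Characterizing safety: Minimal control barrier functions from scalar comparison systems," *IEEE Control Syst. Lett.*, vol. 5, 2021.

[8] S. B. Alaoui, E. J. Wafo Wembe, and A. Saoud, "Algebraic characterization of time-varying set invariance," arXiv:2611.03346, 2026.

[9] D. Ren et al., "Efficient verification and falsification of ReLU neural barrier certificates," arXiv:2511.10015, 2025.

[10] K. Ghorbal and A. Sogokon, "Characterizing positively invariant sets: Inductive and topological methods," arXiv:2009.09797, 2020.

[11] F. J. Gould and J. W. Tolle, "A necessary and sufficient qualification for constrained optimization," *SIAM J. Appl. Math.*, vol. 20, 1971.

[12] R. Andreani, J. M. Martínez, A. Ramos, and P. J. S. Silva, "Strict constraint qualifications and sequential optimality conditions for constrained optimization," *Math. Oper. Res.*, vol. 43, 2018.

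[13] C. Fefferman and P. Shvartsman, "Sharp finiteness principles for Lipschitz selections," *Geom. Funct. Anal.*, vol. 28, 2018; arXiv:1801.00325.

[14] F. Boarotto, L. Caravenna, F. Rossi, and D. Vittone, "On the Lebesgue measure of the boundary of the evoluted set," arXiv:2107.06739, 2021.

[15] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, rev. ed. CRC Press, 2015.

[16] S. Saks, *Theory of the Integral*, 2nd ed., 1937.

[17] H. Whitney, "A function not constant on a connected set of critical points," *Duke Math. J.*, vol. 1, 1935.

[18] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, vol. 84, 1996.

[19] W. Pawłucki, "Quasi-regular boundary and Stokes' formula for a sub-analytic leaf," in *Seminar on Deformations*, Lecture Notes in Math., vol. 1165. Springer, 1985.
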